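\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{tlemma}{Lemma}
\renewcommand{\thetlemma}{T-\arabic{tlemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Stochastic L-BFGS: Global Complexity Governed by a Deflated Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a strongly convex sum of $n$ smooth convex functions, Zhao, Haskell and Tan bound the cost of stochastic L-BFGS by $O((n+\kappa\kappa_{\rm H})\log(1/\epsilon))$ component evaluations, where $\kappa_{\rm H}$ is exponential in the memory size. They ask whether the bound of SVRG can be matched or beaten. We give a variant of their algorithm that stores $O(k\log\kappa)$ correction pairs and needs $\tO((n(k+1)+\sqrt{n\kappa_k})\log(1/\epsilon))$ evaluations. Here $\kappa_k\le2\kappa$ is the condition number left after removing the best $k$-dimensional subspace, which the algorithm does not know. The full condition number enters only through logarithms. The bound is global and requires no regularity of the Hessians. For $k=0$ it matches the optimal bound of Katyusha up to logarithms, and it is polynomially smaller when a few directions cause the ill-conditioning. The main tool is a contraction bound for variance-reduced steps that holds for every positive definite metric.
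\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where each $f_i$ is convex and $L_i$-smooth and $f$ is $\mu$-strongly convex. Its condition number is $\kappa=\bar L/\mu$, with $\bar L=\frac1n\sum_iL_i$. The standard example is regularized empirical risk minimization, in which $f_i(x)=\ell(a_i^Tx,b_i)+\frac\mu2\|x\|^2$.

If $n$ and $d$ are large, a method should read few components per step and store few vectors. Stochastic limited-memory BFGS (L-BFGS) meets both requirements. It is intended for ill-conditioned problems, such as those whose feature vectors $a_i$ lie near a low-dimensional subspace. Yet its guarantees deteriorate as more curvature information is stored. We show how to use this information so that it provably helps.

\subsection{Related Works}

SVRG \cite{JZ,XZ} solves \eqref{eq:problem} with $O((n+\kappa)\log(1/\epsilon))$ component gradients. Katyusha \cite{AZ} needs $O((n+\sqrt{n\kappa})\log(1/\epsilon))$, and Catalyst \cite{LMH} attains this up to logarithms. In terms of $n$ and $\kappa$ alone, the bound is essentially optimal \cite{WS}.

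Moritz \emph{et al.} \cite{MNJ} and Gower \emph{et al.} \cite{GGR} combined SVRG with quasi-Newton updates based on subsampled Hessians \cite{BHNS} and proved linear convergence. Theorem~1 and Proposition~1 of Zhao, Haskell and Tan \cite{ZHT} sharpen the cost to
\begin{equation}\label{eq:old}
O\big((n+\kappa\kappa_{\rm H})\log(1/\epsilon)\big),\qquad \kappa_{\rm H}\ge(M+1)\kappa^{M+1},
\end{equation}
evaluations of $O(d)$ operations each. Here $M$ is the memory size and $\kappa_{\rm H}$ is their bound on the condition number of the L-BFGS matrices. Later analyses of general changing preconditioners, such as \cite{Sadiev}, also pay for the conditioning of the preconditioner.

Known gains from curvature use additional structure. Gonen \emph{et al.} \cite{GOS} remove the top eigenvalues in ridge regression. The bounds of \cite{LFY} depend on the condition number in a fixed metric, and those of PROMISE \cite{FRZU} depend on a ratio that measures how far $f$ is from a quadratic. Liu \emph{et al.} \cite{LZXYF} minimize a quadratic with $\tO(k+\sqrt{\lambda_k/\mu})$ full gradients, where $\lambda_k$ is the $k$-th largest eigenvalue. Their extension to general functions assumes a Lipschitz Hessian. The quasi-Newton proximal extragradient methods of \cite{JJM,MP} also use full gradients.

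The closest result we know is due to Gladin, Alkousa and Gasnikov \cite{GAG}. They are given a block of $k$ variables, in which neither smoothness nor strong convexity is required, and the remaining variables have condition number $\kappa'$. By running an accelerated variance-reduced method inside a cutting-plane method, they obtain $\tO(nk+k\sqrt{n\kappa'})$ evaluations. Other combinations of cuts and gradient steps appear in \cite{BL,FG}, and \cite{Gladin} gives a cutting-plane method that discovers its working subspace.

\subsection{Motivations and Main Contributions}

The last section of \cite{ZHT} asks for a complexity bound for stochastic L-BFGS that is at least as good as that of SVRG. It identifies the uniform spectral bound on the L-BFGS matrices as the obstacle. We obtain such a bound for a modified algorithm, and go beyond the accelerated bound as well.

1) We prove that the factor $n+\kappa\kappa_{\rm H}$ in \eqref{eq:old} can be replaced by
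\[
\tO\big(n(M+1)+\sqrt{n\kappa_k}\big),\qquad k\approx M/(2\log_2\kappa)
\]
(Theorem~\ref{thm:main}). The deflated condition number $\kappa_k$ is given in Definition~\ref{def:kappa}. Compared with \cite{GAG}, the square-root term loses its factor $k$, and the subspace need not be known. This term is optimal up to logarithms.

2) We analyze variance-reduced steps in an \emph{arbitrary} metric (Lemma~\ref{lem:epoch}). A test on the sampled component replaces the spectral bounds. An epoch contracts the error of a proximal subproblem unless a test fails, and a failed test yields a useful BFGS pair. The difficulty, which has no deterministic counterpart, is that unsampled components may violate the test by any amount.

3) We bound the arithmetic cost and the storage (Proposition~\ref{prop:cost}). Only $O(M+1)$ vectors of length $d$ are kept.

The algorithm retains the SVRG gradient, nonuniform sampling, the BFGS update and the two-loop recursion. It differs from that of \cite{ZHT} in its choice of correction pairs, in a proximal term, and in its outer loop, and it uses component function values. We make no claim about the unmodified algorithm.

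\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_A^2=x^TAx$ for $A\succ0$. The minimizer of $f$ is $x^*$, and $f^*=f(x^*)$. The L-BFGS matrix is $B$ and its inverse is $H$. Constants in $O(\cdot)$ are absolute. In our results, $\tO(\cdot)$ also hides powers of $\log(2nK)$, with $K$ defined below. Standard facts are collected in Appendix~\ref{app:tech}.

\subsection{Assumptions on Component Functions $f_i$}

\begin{assump}\label{as:main}
Each $f_i$ is convex and $L_i$-smooth on $\R^d$, and $f$ is $\mu$-strongly convex for a known $\mu>0$.
\end{assump}

This is weaker than the assumptions of \cite{ZHT}, where every $f_i$ is twice differentiable and strongly convex. One \emph{evaluation} returns $f_i(x)$ and $\nabla f_i(x)$ for one $i$ and one $x$.

Fix any sampling distribution $p$ with $p_i\ge1/(2n)$ for all $i$, and put
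\[
\phi_i=\frac{f_i}{np_i},\qquad L=\max_i\frac{L_i}{np_i},\qquad K=\frac L\mu .
\]
Then $f=\sum_ip_i\phi_i$, and $f$ and all the $\phi_i$ are $L$-smooth. The default choice $p_i=\frac1{2n}+\frac{L_i}{2n\bar L}$ gives $K\le2\kappa$.

\section{Algorithm}

\emph{The memory.} We store a scalar $\lambda\ge\mu$ and pairs $(s_j,y_j)_{j=1}^N$. They define $B=B^{(N)}$ by
\begin{equation}\label{eq:bfgs}
B^{(0)}=\lambda I,\qquad
B^{(j)}=B^{(j-1)}-\frac{B^{(j-1)}s_js_j^TB^{(j-1)}}{s_j^TB^{(j-1)}s_j}+\frac{y_jy_j^T}{y_j^Ts_j}.
\end{equation}
A pair $(s,y)$ is \emph{steep} if $y=\nabla h(x+s)-\nabla h(x)$ for some $x$ and some $h\in\{f,\phi_1,\dots,\phi_n\}$, and
\[
y^Ts>4\,s^TBs .
\]
Only pairs that are steep for the current $B$ are appended. After appending one, we compute the determinant of
\begin{equation}\label{eq:C}
C=I+\frac1\lambda\sum_{j=1}^N\frac{y_jy_j^T}{y_j^Ts_j}.
\end{equation}
If $\det C>4^M$, we \emph{reset}: we double $\lambda$ and delete all pairs.

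\emph{The inner iterations.} Given a center $c$, Algorithm~\ref{alg:inner} keeps $B$ fixed and takes stochastic L-BFGS steps on
\[
F(x)=f(x)+\frac1{2n}\|x-c\|_B^2 .
\]
It returns either a steep pair or a point $w$ with
\begin{equation}\label{eq:stop}
\ip{\nabla f(w)}{c-w}\ge\frac n2\|\nabla f(w)\|_H^2 .
\end{equation}
This is a relative error criterion of the kind used in \cite{SS,MS}. Accelerating through such subproblems is the idea of Catalyst \cite{LMH}, and learning curvature from rejected trial steps also appears in \cite{JJM}.

\begin{algorithm}[t]
\caption{$\mathrm{Inner}(c)$, with $\eta=1/32$ and $m=236n$}\label{alg:inner}
\begin{algorithmic}[1]
\State $w:=c$
\Loop
\State $g:=\nabla f(w)$; \textbf{if} \eqref{eq:stop} holds, \textbf{return} $w$\label{ln:stop}
\State $s:=-\frac1{10}\big(Hg+\frac1n(w-c)\big)$, $y:=\nabla f(w+s)-g$; \textbf{if} $(s,y)$ is steep, \textbf{return} $(s,y)$\label{ln:probe}
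\State Draw $\tau$ uniformly from $\{0,\dots,m-1\}$ and set $x_0:=w$\label{ln:begin}
\For{$t=0,\dots,\tau-1$}
\State Draw $i_t\sim p$ and set $u_t:=\nabla\phi_{i_t}(x_t)-\nabla\phi_{i_t}(w)$
\State $e_t:=\phi_{i_t}(w)-\phi_{i_t}(x_t)-\ip{\nabla\phi_{i_t}(x_t)}{w-x_t}$
\State \textbf{if} $\|u_t\|_H^2>16e_t$, set $s:=Hu_t/8$ and \textbf{return} $\big(s,\nabla\phi_{i_t}(w+s)-\nabla\phi_{i_t}(w)\big)$\label{ln:test}
\State $x_{t+1}:=\big(x_t-\eta H(u_t+g)+\frac\eta nc\big)/\big(1+\frac\eta n\big)$\label{ln:step}
\EndFor
\State \textbf{if} $F(x_\tau)<F(w)$, set $w:=x_\tau$\label{ln:end}
\EndLoop
\end{algorithmic}
\end{algorithm}

\emph{The outer iterations.} A direction of high curvature at one point can be flat at another, so $f$ may be poorly conditioned in every fixed metric. Algorithm~\ref{alg:outer} therefore chooses the centers with the help of a short list $\mathcal G$ of cuts $(g_j,z_j)$. Given an origin $o$ and a scale $\beta$, it solves
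\begin{equation}\label{eq:loc}
\begin{aligned}
\min_{z\in\R^d,\ \Sigma\succ0}\quad&\Phi(z,\Sigma)=\frac{\|z-o\|^2}{\beta^2}+\tr(\Sigma-I)-\ln\det\Sigma\\
\text{subject to}\quad&\ip{g_j}{z_j-z}\ge\beta\|g_j\|_\Sigma\quad\text{for all }(g_j,z_j)\in\mathcal G .
\end{aligned}
\end{equation}
An \emph{$\varepsilon$-solution} is a feasible point whose value is within $\varepsilon$ of the minimum. With no cuts, the minimizer is $(o,I)$ and the value is $0$. The program needs no evaluations, and it reduces to $O((M+1)^2)$ variables (Section~\ref{sec:cost}).

Program \eqref{eq:loc} is a regularized form of the method of inscribed ellipsoids \cite{TKE}. Its objective and constraints have the form used in confidence-weighted learning \cite{CDP}. Counting cuts by a squared distance plus a log-determinant is in the spirit of the second-order perceptron \cite{CCG}.

\begin{algorithm}[t]
\caption{Stochastic L-BFGS with steep pairs}\label{alg:outer}
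\begin{algorithmic}[1]
\State \textbf{Input}: $x^0$, memory size $M\ge0$, and a positive $\Delta_0\ge f(x^0)-f^*$, e.g., $\|\nabla f(x^0)\|^2/(2\mu)$
\State $\lambda:=\mu$, with no stored pairs
\For{$r=0,1,\dots,S-1$}
\State $\Delta:=2^{-r}\Delta_0$, $\alpha:=\min\{1,\sqrt{n\mu/\lambda}\}$, $\beta:=\sqrt{\alpha\Delta/(2\mu)}$\label{ln:attempt}
\State $\bar x:=x^r$, $o:=x^r$, $z:=x^r$, $\mathcal G:=\emptyset$, $J:=0$
\While{$J\le4/(\alpha(M+1))$}
\State Call $\mathrm{Inner}\big((1-\alpha)\bar x+\alpha z\big)$
\If{it returns a pair}
\State Append the pair; if this causes a reset, go to line~\ref{ln:attempt}
\ElsIf{the returned point $w$ has $\nabla f(w)=0$}
\State Stop, and set all remaining outer iterates to $w=x^*$
\ElsIf{$f(w)\le f(\bar x)-\alpha\Delta/4$}
\State $\bar x:=w$\Comment{descent step}
\Else
\State Add $(\nabla f(w),z)$ to $\mathcal G$, then let $(z,\Sigma)$ be an $(\alpha/100)$-solution of \eqref{eq:loc}\Comment{cut step}
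\State \textbf{if} $\Phi(z,\Sigma)\ge3(M+1)$, set $o:=z$, $\mathcal G:=\emptyset$, $J:=J+1$\label{ln:block}
\EndIf
\EndWhile
\State $x^{r+1}:=\bar x$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

\subsection{Definitions}

An \emph{epoch} is one execution of lines~\ref{ln:begin}--\ref{ln:end} of Algorithm~\ref{alg:inner}. It is \emph{completed} if it does not return in line~\ref{ln:test}. In Algorithm~\ref{alg:outer}, an \emph{attempt} starts at line~\ref{ln:attempt} and lasts until the while loop ends or a reset occurs. A \emph{block} is a part of an attempt during which $J$ is constant.

\begin{definition}\label{def:kappa}
For an integer $k\ge0$, let $\Lambda_k$ be the least $\Lambda\ge\mu$ for which some subspace $U$ of dimension at most $k$ satisfies
\begin{equation}\label{eq:restricted}
\phi_i(x+v)\le\phi_i(x)+\ip{\nabla\phi_i(x)}{v}+\frac\Lambda2\|v\|^2
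\qquad\text{for all } i,\ x\in\R^d,\ v\in U^\perp .
\end{equation}
The \emph{deflated condition number} is $\kappa_k=\Lambda_k/\mu$.
\end{definition}

The least value exists because the orthogonal projectors of rank at most $k$ form a compact set. The definition imposes no further assumption, since $K\ge\kappa_0\ge\kappa_1\ge\dots\ge\kappa_d=1$ always holds. For a single quadratic and $k<d$, $\Lambda_k$ is the $(k+1)$-th largest eigenvalue of the Hessian.

\subsection{Preliminary Lemmas}

Assumption~\ref{as:main} is in force throughout, and we set
\begin{equation}\label{eq:k}
k=\left\lfloor\frac{M}{2\log_2(2K)}\right\rfloor .
\end{equation}
The following four lemmas are proved in Appendices~\ref{app:memory}--\ref{app:loc}.

\begin{lemma}[Size of the memory]\label{lem:memory}
If only steep pairs are appended, then:
\begin{enumerate}
\item[(i)] $H\succeq(\lambda C)^{-1}$ and $\det C\ge4^N$. In particular, at most $M$ pairs are retained.
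\item[(ii)] No reset occurs when $\lambda\ge\Lambda_k$. Hence $\lambda<2\Lambda_k$ at all times.
\end{enumerate}
\end{lemma}

\begin{lemma}[Contraction in an arbitrary metric]\label{lem:epoch}
Let $B\succ0$, $0<\eta\le1/16$ and $m\ge1$ be arbitrary, and let $F^*=\min F$. Start an epoch at $w$. Let $\mathcal A$ be the event that it is completed, and let $w^+$ be the resulting point. Then
\begin{equation}\label{eq:rho}
\E\big[\mathbf 1_{\mathcal A}\,(F(w^+)-F^*)\big]\le\rho\,(F(w)-F^*),\qquad
\rho=8\eta+\frac nm\Big(\frac1\eta+27\Big).
\end{equation}
If the epoch is not completed, the pair it returns is steep.
\end{lemma}

\begin{remark}
The rate in \cite[Theorem~1]{ZHT} involves bounds $\gamma I\preceq H\preceq\Gamma I$ and requires $\eta<1/(\Gamma\bar L)$. The factor \eqref{eq:rho} involves neither the spectrum of $H$ nor a smoothness constant. It equals $1/2$ for the parameters of Algorithm~\ref{alg:inner}. We borrow the change of coordinates from \cite{ZHT}. There, squared distances are telescoped across changes of $H$, a step that needs further justification. Here $H$ is constant during each call. We compare with \eqref{eq:old} as stated and do not rely on it.
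\end{remark}

\begin{lemma}[Cost of one call]\label{lem:inner}
For every $B\succ0$ and every $c$, the number $X$ of epochs started by $\mathrm{Inner}(c)$ satisfies $\E\,2^{X/2}\le76n$. The call uses $O(n(X+1))$ evaluations.
\end{lemma}

\begin{lemma}[Progress of the cuts]\label{lem:loc}
Let $(z,\Sigma)$ be an $\varepsilon$-solution of \eqref{eq:loc}, with $\varepsilon\le1/100$.
\begin{enumerate}
\item[(i)] If a cut $(g,z)$ with $g\ne0$ is added, the program stays feasible, and every feasible point of the new program has value at least $\Phi(z,\Sigma)+1/5$.
\item[(ii)] Every feasible point $(x,\Sigma')$ of the original program satisfies
\[
\|x-z\|/\beta\le\sqrt{\Phi(x,\Sigma')-\Phi(z,\Sigma)+\varepsilon}+\sqrt\varepsilon .
\]
\end{enumerate}
\end{lemma}

\subsection{Main Results}

The error bound below holds on every sample path. Only the running time is random.

\begin{theorem}\label{thm:main}
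Let Assumption~\ref{as:main} hold, let $M\ge0$ and $S\ge1$ be integers, and define $k$ by \eqref{eq:k}. Algorithm~\ref{alg:outer} terminates almost surely, and
\begin{equation}\label{eq:linear}
f(x^r)-f^*\le2^{-r}\Delta_0,\qquad r=0,\dots,S.
\end{equation}
The expected number of evaluations is $O(\mathcal N)$, where
\begin{equation}\label{eq:N}
\mathcal N=\Big[\big(n(M+1)+\sqrt{n\kappa_k}\big)S+n(M+1)\log\kappa_k\Big]\log(2n).
\end{equation}
For any $\zeta\in(0,1)$, the number of evaluations is $O(\mathcal N+n\log(1/\zeta))$ with probability at least $1-\zeta$.
\end{theorem}

\begin{proof}
We prove \eqref{eq:linear} by induction. Suppose that $f(x^r)-f^*\le\Delta=2^{-r}\Delta_0$.

\emph{Step 1: the length of an attempt.}
Each descent step lowers $f(\bar x)$ by at least $\alpha\Delta/4$, so there are at most $4/\alpha$ of them. By Lemma~\ref{lem:loc}(i), a block has at most $15(M+1)$ cut steps, and there are at most $4/(\alpha(M+1))+1$ blocks. By Lemma~\ref{lem:memory}(i), at most $M+1$ calls return a pair. The number of calls in an attempt is therefore at most
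\begin{equation}\label{eq:calls}
\frac{64}\alpha+16(M+1)\le80(M+1)+64\sqrt{\frac\lambda{n\mu}} .
\end{equation}

\emph{Step 2: an attempt without a reset halves the error bound.}
Suppose that such an attempt ends with $f(\bar x)-f^*>\Delta/2$. Then this inequality holds throughout the attempt. Let $C$ be the matrix \eqref{eq:C} at its end. We have $C\succeq I$ and $\det C\le4^M$. The matrix \eqref{eq:C} only increases between resets, so every $H$ used in the attempt satisfies $H\succeq(\lambda C)^{-1}$.

Consider a cut step with center $c=(1-\alpha)\bar x+\alpha z$, returned point $w$ and $g=\nabla f(w)$. By convexity,
\[
(1-\alpha)f(\bar x)+\alpha f^*\ge f\big(c-\alpha(z-x^*)\big)\ge f(w)+\ip g{c-w}-\alpha\ip g{z-x^*}.
\]
Using \eqref{eq:stop} and $f(w)>f(\bar x)-\alpha\Delta/4$, we obtain
\[
\alpha\ip g{z-x^*}\ge f(w)-f(\bar x)+\alpha(f(\bar x)-f^*)+\frac n2\|g\|_H^2
\ge\frac{\alpha\Delta}4+\frac n2\|g\|_H^2\ge\sqrt{\frac{\alpha n\Delta}2}\,\|g\|_H .
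\]
Since $n/\lambda\ge\alpha^2/\mu$, it follows that
\[
\ip g{z-x^*}\ge\sqrt{\frac{n\Delta}{2\alpha\lambda}}\,\|g\|_{C^{-1}}\ge\beta\|g\|_{C^{-1}} .
\]
Thus $(x^*,C^{-1})$ is feasible for every instance of \eqref{eq:loc} in the attempt. With $\xi=\|x^*-o\|^2/\beta^2$, its value is at most $\xi+M\ln4$.

Initially, strong convexity gives $\xi\le2\Delta/(\mu\beta^2)=4/\alpha$. Suppose that a block starts with $\xi\le4/\alpha$, and let $\xi^+$ be the value after $o$ is moved in line~\ref{ln:block}. Put $\varepsilon=\alpha/100$ and $A=\xi+M\ln4-3(M+1)+\varepsilon$. Then $A\le4/\alpha$, and Lemma~\ref{lem:loc}(ii) gives $A\ge0$ and
\[
\xi^+\le(\sqrt A+\sqrt\varepsilon)^2\le A+0.41\le\xi-(M+1).
\]
The attempt finishes more than $4/(\alpha(M+1))$ blocks, so it ends with $\xi<0$. This contradiction proves \eqref{eq:linear}.

\emph{Step 3: the total cost.}
By Lemma~\ref{lem:memory}(ii), the attempts that end in a reset have distinct values $\lambda=2^j\mu<\Lambda_k$. There are at most $\lceil\log_2\kappa_k\rceil$ of them, and their values of $\sqrt{\lambda/\mu}$ sum to at most $\sqrt{\kappa_k}/(1-2^{-1/2})$. There are at most $S$ other attempts, each with $\lambda<2\Lambda_k$. By \eqref{eq:calls}, the total number of calls is at most
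\begin{equation}\label{eq:T}
T=80(M+1)\big(S+\lceil\log_2\kappa_k\rceil\big)+(91S+219)\sqrt{\kappa_k/n}.
\end{equation}
Let $Z$ be the total number of epochs. Applying Lemma~\ref{lem:inner} to each call, conditionally on the past, gives $\E\,2^{Z/2}\le(76n)^T$. Jensen's and Markov's inequalities now yield
\[
\E Z\le2T\log_2(76n),\qquad
\Prob\big(Z>2T\log_2(76n)+2\log_2(1/\zeta)\big)\le\zeta .
\]
The number of evaluations is $O(n(Z+T))$, and $nT\log(2n)=O(\mathcal N)$.
\end{proof}

\begin{corollary}\label{cor:main}
Given $k\ge0$ and $0<\epsilon\le\Delta_0/2$, take $M=\lceil2k\log_2(2K)\rceil$. Algorithm~\ref{alg:outer} finds a point with $f(x)-f^*\le\epsilon$ using
\[
\tO\Big(\big(n(k+1)+\sqrt{n\kappa_k}\big)\log(\Delta_0/\epsilon)\Big)
\]
evaluations in expectation. If it is run indefinitely, then almost surely the same bound holds for all sufficiently small $\epsilon$.
\end{corollary}

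\begin{proof}
Take $S=\lceil\log_2(\Delta_0/\epsilon)\rceil$ in Theorem~\ref{thm:main}. For the last claim, take $\zeta=2^{-S}$, note that $nS=O(\mathcal N)$, and apply the Borel--Cantelli lemma.
\end{proof}

\begin{remark}[Optimality]
The $\Omega(\sqrt{n\kappa})$ lower bound of \cite{WS} applies to randomized algorithms when $\kappa/n$ and $d$ are large enough and $\epsilon$ is small enough. Its instances have equal $L_i$, so $\kappa_k\le\kappa$ for every $k$. Hence, on the class of problems with a given bound on $\kappa_k$, the term $\sqrt{n\kappa_k}$ can be improved by logarithmic factors at most. We do not claim that the term $nk$ is optimal.
\end{remark}

\section{Complexity Analysis}\label{sec:cost}

We now count arithmetic operations on real numbers.

\begin{assump}\label{as:cost}
One evaluation, and one draw from $p$, take $O(d)$ operations.
\end{assump}

\begin{prop}\label{prop:cost}
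Under Assumptions~\ref{as:main} and~\ref{as:cost}, Algorithm~\ref{alg:outer} can be implemented with an expected
\[
O\big((M+1)\,d\,\mathcal N\big)+\frac{\mathcal N}n\,\mathrm{poly}(M+1)\log(2\kappa_k)
\]
operations. Apart from the data and $p$, it stores $O((M+1)d)+\mathrm{poly}(M+1)$ numbers.
\end{prop}

\begin{proof}
A product with $H$ takes $O((M+1)d)$ operations by the two-loop recursion. So does a product with $B$, by \eqref{eq:bfgs}, if the vectors $B^{(j-1)}s_j$ are stored. The number $\det C$ is an $N\times N$ determinant formed from the inner products $y_i^Ty_j$ and $y_j^Ts_j$, which are updated when a pair arrives. It remains to solve \eqref{eq:loc}, at most $T=O(\mathcal N/n)$ times. Normalize so that $o=0$, $\beta=1$ and $\|g_j\|=1$.

Let $V$ be the span of the $g_j$, of dimension $v\le15(M+1)$. We maintain an orthonormal basis of $V$ with $O((M+1)d)$ operations per cut. Replace $z$ by its projection on $V$, and replace $\Sigma$ by its $V$-block together with the identity on $V^\perp$. This preserves feasibility. It does not increase $\Phi$, by Lemma~\ref{t:fischer} and the inequality $\tr(A-I)\ge\ln\det A$. So we may solve \eqref{eq:loc} on $V$. With $\Sigma=W^2$ and $W\succ0$, it is a convex program in the $O(v^2)$ variables $(z,W)$.

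The solution $(z,\Sigma)$ preceding the new cut has $\Phi<3(M+1)$, so $\|z\|^2$ and $\|\Sigma\|$ are $O(M+1)$. The feasible point \eqref{eq:half} of Appendix~\ref{app:loc}, restricted to $V$, then has value $O(M+1)$. Hence the new minimizer satisfies $\|z\|,\|W\|=O(\sqrt{M+1})$ and $W\succeq e^{-O(M+1)}I$.

Let $\varepsilon=\alpha/100$, and multiply this $W$ by $1-\varepsilon/(8v)$. The value rises by at most $\varepsilon/2$, and every constraint gains a slack of at least $\varepsilon e^{-O(M+1)}$. The $\varepsilon$-solutions therefore contain a ball of radius $\varepsilon e^{-O(M+1)}$ around this point. By Lemma~\ref{t:ellipsoid}, an $\varepsilon$-solution is found in $\mathrm{poly}(M+1)\log(1/\varepsilon)$ operations and $\mathrm{poly}(M+1)$ space. Finally, $1/\varepsilon\le100\sqrt{2\kappa_k}$.
\end{proof}

\begin{remark}[Comparison with SVRG and Katyusha]
For $k=0$ and the default $p$, both the evaluation count and the operation count match those of Katyusha up to logarithms. For well-conditioned problems these logarithms, or the term $nM$, can make our bound the larger one. To avoid any loss, one can alternate operations between Algorithm~\ref{alg:outer} and an independent run of Katyusha, and stop when either finishes. This gives expected error at most $\epsilon$ at no more than twice the smaller cost.

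The gain comes from $k\ge1$. For instance, suppose that $\kappa_k=O(1+\kappa k^{-a})$ for some $a>0$, and that $\kappa\ge n$. Taking $k=\lceil(\kappa/n)^{1/(a+2)}\rceil$ replaces Katyusha's factor $n(\kappa/n)^{1/2}$ in the evaluation count by $\tO(n(\kappa/n)^{1/(a+2)})$.
\end{remark}

\begin{remark}[Logistic regression with dominant features]
Let $f_i(x)=\log(1+e^{-b_ia_i^Tx})+\frac1{2n}\|x\|^2$ with $b_i=\pm1$, and sample uniformly. Suppose that $a_i=Au_i+v_i$, where $A\ge1$, the $u_i$ are unit vectors in an unknown subspace $U$ of dimension $k\ge1$, and $v_i\in U^\perp$ has norm at most $1$. Then $\kappa=\Theta(nA^2)$ and $\kappa_k\le1+n/4$. The bounds on the evaluations needed per halving of the error compare as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Bound \eqref{eq:old} & SVRG & Katyusha & Corollary~\ref{cor:main}\\\hline
at least $(M+1)\kappa^{M+2}$ & $O(nA^2)$ & $O(nA)$ & $nk\,\mathrm{polylog}(2nA)$\\\hline
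\end{tabular}
\end{center}
No fixed preconditioner makes this problem globally well conditioned. Indeed, some unit vector $e\in U$ has $\frac1n\sum_i\ip{u_i}e^2\ge1/k$. The curvature $e^T\nabla^2f(x)e$ is at least $A^2/(4k)$ at $x=0$. It tends to $1/n$ along any ray from the origin that is orthogonal to no $a_i$. So the global condition number of $f$ is at least $nA^2/(4k)$ in every inner-product norm.
\end{remark}

\section{Future Work and an Open Problem}

We have not optimized the constants or tested the method numerically. A practical version should use mini-batches to spread the cost of the two-loop recursion, which would require a batched form of the test in line~\ref{ln:test} of Algorithm~\ref{alg:inner}. It would also be useful to remove the factor $\log(2n)$ from \eqref{eq:N} and the logarithm from \eqref{eq:k}.

Our proof uses the cuts to handle directions whose curvature varies from point to point. We leave open whether a stochastic L-BFGS method can attain the bound of Theorem~\ref{thm:main} with only momentum and a line search in its outer loop.

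\appendices

\section{Proof of Lemma~\ref{lem:memory}}\label{app:memory}

(i) Steep pairs have $y^Ts>0$, so $B\succ0$. Dropping the negative terms in \eqref{eq:bfgs} gives $B\preceq\lambda C$, that is, $H\succeq(\lambda C)^{-1}$. By Lemma~\ref{t:bfgs}, each steep pair multiplies $\det B$ by more than $4$. Hence $\det C\ge\det(B/\lambda)\ge4^N$, and an $(M+1)$-th pair always causes a reset.

(ii) Let $U$ attain $\Lambda_k$, and let $\Pi$ be the orthogonal projector onto $U^\perp$. By averaging, \eqref{eq:restricted} also holds for $f$. Consider a pair with $y=\nabla h(x+s)-\nabla h(x)$. The function $h-\ip{\nabla h(x)}{\cdot}$ is minimized at $x$, and its gradient at $x+s$ is $y$. Applying \eqref{eq:restricted} to it at $x+s$ with $v=-\Pi y/\Lambda_k$ gives
\[
h(x+s)-h(x)-\ip{\nabla h(x)}s\ge\frac{\|\Pi y\|^2}{2\Lambda_k}.
\]
Exchanging the two points and adding, we get $\|\Pi y\|^2\le\Lambda_k\,y^Ts$. In the same way, $\|y\|^2\le L\,y^Ts$.

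Suppose that a reset occurs with $\lambda\ge\Lambda_k$ and $N\ge1$ pairs. Write $C=I+\sum_ja_ja_j^T$ with $a_j=y_j/\sqrt{\lambda y_j^Ts_j}$. Then $\|\Pi a_j\|^2\le1$ and $\|a_j\|^2\le K$. The $U$-block of $C-I$ has rank at most $k$ and trace at most $NK$. The $U^\perp$-block has rank at most $N$ and trace at most $N$. Lemma~\ref{t:fischer} and the AM--GM inequality give
\[
\det C\le(1+NK/k)^k\,2^N,
\]
where the first factor is $1$ if $k=0$. Let $N'=\max\{N,M\}$. If $k\ge1$, then $u=N'/k\ge2\log_2(2K)$, and so
\[
1+uK\le(1+u)K<2^{1+u/2}K\le2^u .
\]
In both cases the first factor is less than $2^{N'}$, so $\det C<4^{N'}$. But $\det C\ge4^N$ by (i), and $\det C>4^M$ at a reset. This is a contradiction. Since $\lambda$ starts at $\mu\le\Lambda_k$ and doubles only when it is below $\Lambda_k$, it stays below $2\Lambda_k$.\qed

\section{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}

Use the coordinates $B^{1/2}(x-w)$, so that $B=H=I$ and $w=0$. Define
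\begin{gather*}
D_i(x)=\phi_i(x)-\phi_i(0)-\ip{\nabla\phi_i(0)}x,\qquad E_i(x)=\ip{\nabla D_i(x)}x-D_i(x),\\
q(x)=\ip gx+\tfrac1{2n}\big(\|x-c\|^2-\|c\|^2\big).
\end{gather*}
Then $F-F(0)=q+\sum_ip_iD_i$, $u_t=\nabla D_{i_t}(x_t)$ and $e_t=E_{i_t}(x_t)$. The tangent plane of the convex function $D_i$ at $z$ is $x\mapsto\ip{\nabla D_i(z)}x-E_i(z)$.

\emph{Step 1: a failed test gives a steep pair.}
If $\|u_t\|^2>16e_t$, the returned pair is $s=u_t/8$, $y=\nabla D_{i_t}(s)$. By convexity,
\[
y^Ts\ge D_{i_t}(s)\ge\ip{u_t}s-e_t>\|u_t\|^2/16=4\|s\|^2 .
\]

\emph{Step 2: a surrogate problem.}
Let $P_i=\{z:\|\nabla D_i(z)\|^2\le16E_i(z)\}$ be the set where component $i$ passes the test. It contains $0$. Keep only the tangent planes at these points:
\[
\widehat D_i(x)=\sup_{z\in P_i}\big\{\ip{\nabla D_i(z)}x-E_i(z)\big\}.
\]
This convex function does not depend on the samples of the epoch. It satisfies
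\begin{equation}\label{eq:hat}
0\le\widehat D_i\le D_i,\qquad \widehat D_i=D_i\ \text{on }P_i,\qquad \widehat D_i(x)\le\sup_u\big\{\ip ux-\|u\|^2/16\big\}=4\|x\|^2 .
\end{equation}
The function $\widehat F=q+\sum_ip_i\widehat D_i$ is $(1/n)$-strongly convex, and $\widehat F(0)=0$. Let $\hat x$ be its minimizer, $\hat\delta=-\widehat F(\hat x)$ and $\delta=F(0)-F^*$. We may assume $\delta>0$, since $F(w^+)\le F(w)$. Strong convexity and \eqref{eq:hat} give
\begin{equation}\label{eq:hatx}
\hat\delta\ge\delta,\qquad\|\hat x\|^2\le2n\hat\delta,\qquad0\le-q(\hat x)\le\hat\delta+4\|\hat x\|^2 .
\end{equation}

\emph{Step 3: a pathwise inequality.}
Draw $i_0,\dots,i_{m-1}$ in advance, independently of $\tau$, and run the recursion without regard to $\tau$. Let $\nu$ be the first $t\le m-1$ with $x_t\notin P_{i_t}$, and let $\nu=m-1$ if there is none. Then $\mathcal A=\{\tau\le\nu\}$. Put $\theta=1-8\eta$, $a=\theta\hat x$ and $V_t=\|x_t-a\|^2/(2\eta)$.

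Let $t<\nu$. By line~\ref{ln:step}, $x_{t+1}$ minimizes $\ip{u_t}x+q(x)+\|x-x_t\|^2/(2\eta)$, which is $(1/\eta)$-strongly convex. Comparing its values at $x_{t+1}$ and $a$, and using Young's inequality, we get
\[
\ip{u_t}{x_t-a}+q(x_{t+1})-q(a)\le V_t-V_{t+1}+\tfrac\eta2\|u_t\|^2\le V_t-V_{t+1}+8\eta e_t .
\]
Since $x_t\in P_{i_t}$, we have $\ip{u_t}{x_t}=\widehat D_{i_t}(x_t)+e_t$ and $\ip{u_t}{\hat x}\le\widehat D_{i_t}(\hat x)+e_t$. Therefore
\[
\ip{u_t}{x_t-a}\ge\widehat D_{i_t}(x_t)-\theta\widehat D_{i_t}(\hat x)+8\eta e_t .
\]
The terms $8\eta e_t$ cancel, much as the variance term does in \cite{AZ}. Also $q(a)\le\theta q(\hat x)$, because $q$ is convex and $q(0)=0$. For $t\le\nu$ define
\[
G_t=\widehat D_{i_t}(x_t)+q(x_t)-\theta\big(\widehat D_{i_t}(\hat x)+q(\hat x)\big).
\]
We have shown that $G_t+q(x_{t+1})-q(x_t)\le V_t-V_{t+1}$ for $t<\nu$. Summing gives
\[
\sum_{t<\nu}G_t+q(x_\nu)\le V_0-V_\nu .
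\]
At time $\nu$ the test may fail, but \eqref{eq:hat} still applies. Together with \eqref{eq:hatx} and $\eta\le1/16$, it gives
\[
G_\nu-q(x_\nu)\le4\|x_\nu\|^2+\hat\delta+4\|\hat x\|^2
\le8\|x_\nu-a\|^2+12\|\hat x\|^2+\hat\delta\le V_\nu+12\|\hat x\|^2+\hat\delta .
\]
Adding the last two displays, we obtain on every sample path
\begin{equation}\label{eq:path}
\sum_{t\le\nu}G_t\le\Big(\frac1{2\eta}+12\Big)\|\hat x\|^2+\hat\delta\le n\Big(\frac1\eta+25\Big)\hat\delta .
\end{equation}

\emph{Step 4: expectations.}
For $t\le m-1$, the event $\{t\le\nu\}$ is determined by $i_0,\dots,i_{t-1}$, and on this event so is $x_t$. The conditional mean of $G_t$ is then
\[
\widehat F(x_t)+\theta\hat\delta=(Y_t-8\eta)\hat\delta,\qquad\text{where }Y_t=1+\widehat F(x_t)/\hat\delta\ge0 .
\]
Hence \eqref{eq:path} implies
\begin{equation}\label{eq:Y}
\E\sum_{t\le\nu}Y_t\le8\eta m+n(1/\eta+25).
\end{equation}

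\emph{Step 5: back to the true problem.}
Call a time $t\le\nu$ \emph{bad} if $x_t\notin\bigcap_iP_i$. At a bad time the test fails with conditional probability at least $\min_ip_i\ge1/(2n)$. At most one test fails at times $t\le\nu$. So the expected number of bad times is at most $2n$.

If $\tau\le\nu$ is bad, then $F(w^+)-F^*\le\delta$ by line~\ref{ln:end}. If $\tau\le\nu$ is not bad, then $F(x_\tau)-F(0)=\widehat F(x_\tau)$ by \eqref{eq:hat}. Since $\hat\delta\ge\delta$, in this case
\[
F(w^+)-F^*=\delta+\hat\delta\min\{0,Y_\tau-1\}\le\delta+\delta\min\{0,Y_\tau-1\}\le\delta Y_\tau .
\]
Averaging over $\tau$ gives
\[
\E\big[\mathbf 1_{\mathcal A}(F(w^+)-F^*)\big]\le\frac\delta m\Big(2n+\E\sum_{t\le\nu}Y_t\Big),
\]
and \eqref{eq:Y} yields \eqref{eq:rho}.\qed

\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}

Again take coordinates with $B=I$. Expanding the square shows that \eqref{eq:stop} is equivalent to $\|\nabla F(w)\|\le\|w-c\|/n$. In line~\ref{ln:probe} we have $s=-\nabla F(w)/10$. If the pair there is not steep, convexity gives
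\[
F(w+s)-F(w)\le\ip{\nabla F(w+s)}s=\ip{\nabla F(w)}s+y^Ts+\tfrac1n\|s\|^2\le-\tfrac1{20}\|\nabla F(w)\|^2 .
\]
So whenever an epoch starts at $w$,
\begin{equation}\label{eq:gradgap}
\|\nabla F(w)\|^2\le20(F(w)-F^*).
\end{equation}

Let $\mathcal A_j$ be the event that at least $j$ epochs are completed. On this event let $w_j$ be the point after $j$ epochs, and let $\delta_j=F(w_j)-F^*$. Lemma~\ref{lem:epoch} gives $\E[\mathbf 1_{\mathcal A_j}\delta_j]\le2^{-j}\delta_0$. If $\delta_0=0$, the call returns at once, so assume $\delta_0>0$. Let $R$ be the distance from $c=w_0$ to the minimizer of $F$.

Suppose that $X\ge j+1$. Then $\mathcal A_j$ occurs, and \eqref{eq:gradgap} holds at $w_0$ and at $w_j$. By convexity, $\delta_0\le\|\nabla F(c)\|R\le\sqrt{20\delta_0}\,R$, so $\delta_0\le20R^2$. Since $w_j$ violates \eqref{eq:stop} and $F$ is $(1/n)$-strongly convex,
\[
R\le\|w_j-c\|+\sqrt{2n\delta_j}\le n\sqrt{20\delta_j}+\sqrt{2n\delta_j}\le6n\sqrt{\delta_j}.
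\]
Thus $\delta_j\ge\delta_0/(720n^2)$. Markov's inequality gives $\Prob(X\ge j+1)\le720n^22^{-j}$ for every integer $j\ge0$. Consequently
\[
\E\,2^{X/2}\le\int_0^\infty\min\{1,1440n^2/t^2\}\,dt=2\sqrt{1440}\,n\le76n .
\]
Each pass through the loop uses $O(n+m)=O(n)$ evaluations, and there are at most $X+1$ passes.\qed

\section{Proof of Lemma~\ref{lem:loc}}\label{app:loc}

Translate and scale so that $o=0$ and $\beta=1$.

(i) By the Cauchy--Schwarz inequality, the point
\begin{equation}\label{eq:half}
\Big(z-\frac{\Sigma g}{2\|g\|_\Sigma},\ \frac\Sigma4\Big)
\end{equation}
satisfies the old cuts. It satisfies the new cut with equality, so the new program is feasible.

Let $(z',\Sigma')$ be any feasible point of the new program. Write $\Sigma=QQ^T$ and $\Sigma'=QD^2Q^T$ with $D$ positive and diagonal, and let $t$ be the least diagonal entry of $D$. Put $\bar z=(z+z')/2$ and $h=(z-z')/2$. For an old cut $(g_j,z_j)$, let
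\[
\sigma=\ip{g_j}{z_j-z}\ge\|Q^Tg_j\|,\qquad\sigma'=\ip{g_j}{z_j-z'}\ge\|DQ^Tg_j\| .
\]
Then $\bar\sigma=\ip{g_j}{z_j-\bar z}=(\sigma+\sigma')/2$ satisfies
\[
\bar\sigma\ge\big\|\tfrac12(I+D)Q^Tg_j\big\|,\qquad
\bar\sigma^2=\sigma\sigma'+\ip{g_j}h^2\ge g_j^T(QDQ^T+hh^T)g_j .
\]
So $(\bar z,\Sigma_1)$ and $(\bar z,\Sigma_2)$ are feasible for the old program, where
\[
\Sigma_1=\tfrac14Q(I+D)^2Q^T,\qquad\Sigma_2=QDQ^T+hh^T .
\]
Let $\bar\Phi=\frac12(\Phi(z,\Sigma)+\Phi(z',\Sigma'))$. We have $\|\bar z\|^2+\|h\|^2=\frac12(\|z\|^2+\|z'\|^2)$ and $D\preceq\frac14(I+D)^2\preceq\frac12(I+D^2)$. Moreover, $\ln\det(QDQ^T)$ is the average of $\ln\det\Sigma$ and $\ln\det\Sigma'$. Therefore
\[
\Phi(\bar z,\Sigma_1)\le\bar\Phi-\ln\frac{(1+t)^2}{4t},\qquad
\Phi(\bar z,\Sigma_2)\le\bar\Phi-\ln\big(1+h^T(QDQ^T)^{-1}h\big).
\]
The new cut says that $2\ip gh\ge\|g\|_{\Sigma'}$. Since $D\preceq D^2/t$,
\[
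h^T(QDQ^T)^{-1}h\ge\frac{\ip gh^2}{g^TQDQ^Tg}\ge\frac t4 .
\]
Use $\Sigma_1$ if $t\le1/2$ and $\Sigma_2$ otherwise. In either case the old minimum is at most $\bar\Phi-\ln(9/8)$. It is also at least $\Phi(z,\Sigma)-\varepsilon$. Hence
\[
\Phi(z',\Sigma')-\Phi(z,\Sigma)\ge2\ln(9/8)-2\varepsilon>1/5 .
\]

(ii) Substitute $\Sigma=W^2$ with $W\succ0$. The constraints are convex in $(z,W)$, and the objective is $\|z\|^2$ plus a convex function of $W$. Its sublevel sets are compact, so the minimum $\Phi^*$ is attained, say with center $z^\circ$. By first-order optimality, every feasible $(x,\Sigma')$ satisfies $\|x-z^\circ\|^2\le\Phi(x,\Sigma')-\Phi^*$. In particular $\|z-z^\circ\|^2\le\varepsilon$. The triangle inequality and $\Phi^*\ge\Phi(z,\Sigma)-\varepsilon$ finish the proof.\qed

\section{Technical Lemmas}\label{app:tech}

\begin{tlemma}[{\cite[Chapters 6 and 7]{NW}}]\label{t:bfgs}
If $B^{(j-1)}\succ0$ and $y_j^Ts_j>0$ in \eqref{eq:bfgs}, then $B^{(j)}\succ0$ and
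\[
\det B^{(j)}=\det B^{(j-1)}\cdot\frac{y_j^Ts_j}{s_j^TB^{(j-1)}s_j}.
\]
The two-loop recursion applies $(B^{(N)})^{-1}$ to a vector in $O((N+1)d)$ operations.
\end{tlemma}

\begin{tlemma}[{Fischer's inequality, \cite[Section 7.8]{HJ}}]\label{t:fischer}
The determinant of a positive definite $2\times2$ block matrix is at most the product of the determinants of its diagonal blocks.
\end{tlemma}

\begin{tlemma}[{Ellipsoid method, see \cite[Section 2.2]{Bubeck}}]\label{t:ellipsoid}
Consider a convex program in $l$ variables, with a separation oracle for the feasible set and a first-order oracle for the objective. Suppose that a known ball of radius $R_1$ contains a ball of radius $R_0$ consisting of $\varepsilon$-solutions. Then the best feasible point among the first $O(l^2\log(2R_1/R_0))$ iterates of the ellipsoid method is an $\varepsilon$-solution. Each iteration takes $O(l^2)$ operations besides the oracle calls.
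\end{tlemma}

\end{document}
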